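# Exact Eigenvector Statistics and the Limits of Multifractality in Column-Structured Complex Lévy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a heavy-tailed non-Hermitian ensemble at every finite size $N$. The matrix is $J\operatorname{diag}(\chi)$, where $J$ has independent rotation-invariant complex $\alpha$-stable entries, $0<\alpha<2$, and the nonzero gains $\chi_j$ are independent of $J$. The joint law of a uniformly chosen eigenvalue and its eigenvector has an explicit representation by independent scalar variables. This determines how far the multifractality predicted by Wardak and Gong extends in this ensemble. Their lower bound on the fractal dimensions $D_q$ holds for a typical right eigenvector under any gains, and tanh gains attain it. We characterize all deterministic limiting spectra $(D_q)_{q>0}$ that size-dependent gains can give such an eigenvector. For bounded i.i.d. gains whose mass near zero has a scaling exponent, we compute $D_q$ from the bulk to the spectral edge. Multifractality occurs even for constant gains: the eigenvector of the $\lceil N^\theta\rceil$-th largest eigenvalue, $0<\theta<1$, has $D_q\to\theta$ for $q>\alpha/2$. Independent real entries are not treated.

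*Introduction.—* The response of a large network to a small perturbation is governed by a non-Hermitian Jacobian. Its eigenvalues set the rates at which fluctuations grow or decay, and its eigenvectors determine which units take part. For random neural networks with Gaussian couplings [1], the reference model is the complex Ginibre ensemble [2], which can be solved at every size. The squared moduli of its eigenvalues are distributed, as a set, like independent gamma variables [3], and each eigenvector is uniform on the sphere.

To our knowledge, independent heavy-tailed couplings have had no such reference model. Bordenave, Caputo and Chafaï [4] obtained the limiting spectrum from an operator on an infinite tree, an approach recently extended to self-normalized matrices [5]. Rigorous eigenvector results are available for symmetric Lévy matrices [6,7] and for singular vectors [8].

Wardak and Gong [9] applied the cavity method to Lévy matrices whose columns are multiplied by neuronal gains. They predicted that saturating gains make the right eigenvectors multifractal, with

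$$D_q\ge\frac{1-2q/\alpha}{1-q}\qquad(q<\alpha/2).\tag{1}$$

They also predicted delocalization in three cases: for left eigenvectors, for constant gains, and for gains that are seldom small. The values of the dimensions for $q<1$, and the range of spectra that gains can produce, were left open.

Here we show that the rotation-invariant complex version of their ensemble is exactly solvable for arbitrary nonzero gains. We start from the Kac–Rice formula for an eigenpair, which has been used for Gaussian matrices and their deformations [10–12]. The new observation is that it can be evaluated for stable entries, and that the answer describes a race between independent exponential clocks. We use this solution to prove that (1) is optimal, to classify the attainable spectra, and to find where each prediction of delocalization fails. Proofs are given in the Supplemental Material.

*Network model and Jacobian ensemble.—* The rate network $\dot h=-h+gJ\phi(h)$ has Jacobian $-I+A$, where

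$$A=J\operatorname{diag}(\chi_1,\dots,\chi_N),\qquad \chi_j=g\phi'(h_j).$$

As in the derivation of Ref. [9], we take the gains to be independent of $J$. This is exact at the silent state $h=0$. At a nonzero fixed point it is a modelling assumption, and our theorems concern the ensemble so defined. We assume $\chi_j\ne0$ and write

$$w_j=|\chi_j|^\alpha,\qquad \beta=\alpha/2 .$$

All entries of $J$, including the diagonal ones, are independent copies of $N^{-1/\alpha}\xi$. Here $\xi\in\mathbb C=\mathbb R^2$ has characteristic function $e^{-\psi(k)}$, with $\psi(k)=c_\alpha|k|^\alpha$ and $0<\alpha<2$. We choose $c_\alpha$ so that $T=|\xi|^\alpha$ satisfies

$$F(t):=\mathbb P(T>t)\sim 1/t\qquad(t\to\infty).$$

The cavity equations of Ref. [9] involve only $|J_{ij}|$, so they make the same predictions for real and complex entries. For real gains, $A$ also describes $2N$ real neurons arranged in pairs. Each pair shares a gain, and pairs are coupled by $2\times2$ rotation-dilation blocks with symmetric stable entries.

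Almost surely the eigenvalues of $A$ are simple and nonzero. We normalize the right and left eigenvectors, $Av=\lambda v$ and $u^{\mathsf T}A=\lambda u^{\mathsf T}$, by

$$\frac1N\sum_i w_i|v_i|^\alpha=\frac1N\sum_i|u_i|^\alpha=|\lambda|^\alpha.\tag{2}$$

With this convention either eigenvector determines $|\lambda|$.

*Exact solution at finite size.—* Let $T_1,\dots,T_N$ be copies of $T$ and let $E_1,\dots,E_N$ be exponential variables of mean one, all independent. Give neuron $i$ a clock that rings at time $s_i$, and an amplitude $t_i(s)$ that is constant until then and decays afterwards:

$$s_i=\frac{E_i}{w_iT_i},\qquad t_i(s)=\min\Big(T_i,\frac{E_i}{s\,w_i}\Big).\tag{3}$$

**Theorem 1.** For every $N$, all fixed nonzero gains and every measurable $\Phi\ge0$,

$$\mathbb E\sum_{\lambda}\Phi\big(|v_1|^\alpha,\dots,|v_N|^\alpha\big)=\mathbb E\sum_{k=1}^N\Phi\big(t_1(s_k),\dots,t_N(s_k)\big).\tag{4}$$

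The same identity holds for left eigenvectors, with $w_it_i$ in place of $t_i$.

To sample an eigenpair, one therefore picks a neuron uniformly and reads off all the amplitudes when its clock rings. By symmetry, the phase of $\lambda$ and the relative phases of the components are independent and uniform.

The limiting spectrum follows at once. For i.i.d. gains, the law of large numbers gives

$$\frac1N\sum_iw_it_i(s)\to\frac{\Pi(s)}s,\qquad \Pi(s):=1-\mathbb E e^{-swT}=\mathbb P(s_1\le s).$$

The function $\Pi(s)/s$ decreases continuously and strictly from $\infty$ to $0$. Hence the mean fraction of eigenvalues with $|\lambda|>r$ tends to $sr^\alpha$, where $s>0$ solves

$$s\,r^\alpha=1-\mathbb E e^{-s|\chi\xi|^\alpha}.\tag{5}$$

For $\chi=1$ this describes the law of Ref. [4]. The condition $\mathbb E|\chi|^\alpha<\infty$ imposed in Ref. [9] is not needed here.

The clock time corresponds to the cavity order parameter $y_*$ of Ref. [9]. Write $|\xi|^2=ES$, with $E$ exponential and $S$ an independent positive stable variable, $\mathbb Ee^{-xS}=e^{-bx^\beta}$. Let $S'$ be an independent copy of $S$. Comparing survival functions gives

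$$t_i(s)^{1/\beta}\overset{d}{=}E\,\frac{|z|^2S}{|z|^2+y_*^2|\chi_i|^2SS'},\qquad s=b\,(y_*/|z|)^\alpha .$$

Up to normalization, this is their cavity resolvent multiplied by an exponential variable. Theorem 1 remains exact when $y_*$ is a negative power of $N$, which is the situation in the tail of the spectrum.

*An extended multifractal regime from bulk to edge.—* For $q>0$, $q\ne1$, define

$$D_q(v)=\frac1{1-q}\log_N\frac{\sum_i|v_i|^{2q}}{\big(\sum_i|v_i|^2\big)^q}.$$

For $0<\gamma\le\infty$, put

$$d_q(\gamma)=\frac{\max(1,q/\gamma)-q\max(1,1/\gamma)}{1-q}.$$

Thus $d_q(\infty)=1$. The function $d_q(\alpha/2)$ equals the right side of (1) for $q<\alpha/2$ and vanishes for larger $q$. Spectra of this shape have appeared in physical studies of symmetric Lévy matrices and heterogeneous graphs [13].

**Theorem 2.** Let the gains be i.i.d., bounded and nonzero, with a law independent of $N$, and suppose that

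$$a=\lim_{\epsilon\to0}\frac{\log\mathbb P(|\chi|^2\le\epsilon)}{\log\epsilon}\in[0,\infty]$$

exists. Gains bounded away from zero have $a=\infty$. Fix $\theta\in[0,1]$ and choose $\lambda$ uniformly among the $\lceil N^\theta\rceil$ eigenvalues of largest modulus. Then, for every $q>0$, $q\neq1$, in probability,

$$D_q(v)\to(1-\theta)\,d_q(\alpha/2)+\theta\,d_q(\alpha/2+a),\tag{6}$$

$$D_q(u)\to(1-\theta)\,d_q(\alpha/2)+\theta.\tag{7}$$

If $0<\theta<1$, then also $|\lambda|^\alpha/\log N\to(1-\theta)\,\mathbb E|\chi|^\alpha$ in probability, and (7) holds for the single eigenvalue of rank $\lceil N^\theta\rceil$.

Consider first the gains $\chi=g\phi'(h)$ of Ref. [9], with $h$ a real symmetric $\alpha$-stable variable. For $\phi=\tanh$ we have $a=0$. Equation (6) then gives equality in (1) for every $\theta$, so that bound cannot be raised.

Next consider the bulk, $\theta=1$. Reference [9] classifies the right eigenvectors as delocalized when $a>1-\alpha/2$. Equation (6) shows that this is exactly the threshold above which $D_2$ is positive. The eigenvectors nevertheless remain multifractal for every finite $a$, since $D_q<1$ for $q>\alpha/2+a$. For example, if $|\chi|^2$ has a finite positive density at zero, then $a=1$ and

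$$D_2\to\frac{2\alpha}{2+\alpha}<1 .$$

Finally, for $\theta<1$ the left eigenvectors are multifractal too, and so are the right eigenvectors when the gains are constant. The clocks explain this. Once $k$ clocks have rung, the corresponding $k$ left amplitudes form a plateau of heights $E_i/s$. The other amplitudes follow a power law below the plateau. A mode of rank $k=N^\theta$ therefore occupies $N^{\theta+o(1)}$ sites, as measured by any $q>\alpha/2$.

*The limits of gain-induced multifractality.—* Gains that depend on $N$ can produce many more spectra than (6). Write $\tau(q)=(q-1)D_q$. For any vector, $\tau$ is concave, $\tau(1)=0$, and $\tau(q)/q$ is nondecreasing. Call a function on $(0,\infty)$ with these three properties *admissible*. The Lévy matrix imposes exactly one further constraint.

**Theorem 3.** Choose $\lambda$ uniformly among all $N$ eigenvalues. All limits and error terms below are in probability.

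(a) For arbitrary deterministic nonzero gains, which may depend on $N$, we have $D_q(u)\to1$ for every $q>0$, $q\ne1$. Moreover,

$$(q-1)D_q(v)=\kappa_Nq-1+o(1)\qquad(0<q\le\alpha/2),\tag{8}$$

where the random variable $\kappa_N$ does not depend on $q$, and $1-o(1)\le\kappa_N\le2/\alpha+o(1)$. In particular, (1) holds up to $o(1)$ for $0<q<\alpha/2$.

(b) Let $\tau$ be admissible, with $\tau(q)=\kappa q-1$ on $(0,\alpha/2]$ for some $\kappa$. Then there are deterministic gains in $(0,1]$, depending on $N$, for which $(q-1)D_q(v)\to\tau(q)$ for every $q>0$, $q\ne1$.

Thus the gains can shape the spectrum freely above $q=\alpha/2$, subject to admissibility, and cannot bend it below that point.

*Discussion.—* Theorem 3 limits the analogy with conventional Anderson transitions. No gains give a typical right eigenvector the law $D_q=1-\gamma q$, $\gamma>0$, of weak multifractality [14], because that law is incompatible with (8).

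Critical Hermitian systems in the Wigner–Dyson classes are also expected to satisfy $\Delta_q=\Delta_{1-q}$, where $\Delta_q=\tau(q)-q+1$ [15]. For $1<\alpha<2$, Eq. (8) makes $\Delta_q$ linear on an interval containing $1/2$ in its interior. In our ensemble this symmetry can then hold only if $D_q=1$ throughout $0<q<1$.

Theorem 2 identifies an extended multifractal regime that needs no saturation. At the silent state, with $\phi'(0)=1$, we have $A=gJ$. If $g^\alpha=1/[(1-\theta)\log N]$ with $0<\theta<1$, then $N^{\theta+o(1)}$ eigenvalues lie outside the unit circle, by Eq. (S9) below. Modes of that rank have $D_2\to\theta$. This is the scale of $g$ at which Ref. [16] located the finite-size transition out of quiescence, using an annealed approximation.

Our solution describes one eigenpair at a time and does not give the joint law of several. It also relies on exact stability and rotation invariance. We expect the exponents to be the same for independent real entries, but we have not proved this.

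## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[3] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[4] C. Bordenave, P. Caputo and D. Chafaï, Commun. Math. Phys. **307**, 513 (2011).

[5] J. Heiny and M. Louvaris, arXiv:2611.17064.

[6] C. Bordenave and A. Guionnet, Probab. Theory Relat. Fields **157**, 885 (2013).

[7] A. Aggarwal, P. Lopatto and J. Marcinek, Ann. Probab. **49**, 1778 (2021).

[8] M. Louvaris, arXiv:2204.06399.

[9] A. Wardak and P. Gong, *Extended Anderson criticality in heavy-tailed neural networks*, Phys. Rev. Lett. **129**, 048103 (2022), arXiv:2202.05527. See Secs. II B and II C of its Supplemental Material.

[10] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[11] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, preprint (2025).

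[12] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, arXiv:2611.12858.

[13] C. Monthus, arXiv:1606.03241; D. Tapias and P. Sollich, arXiv:2311.15808.

[14] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[15] A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger and F. Evers, Phys. Rev. Lett. **97**, 046803 (2006).

[16] Y. Xie, S. Mihalas and Ł. Kuśmierz, arXiv:2505.09816.

[17] R. M. Blumenthal and R. K. Getoor, Trans. Amer. Math. Soc. **95**, 263 (1960).

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[19] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

---

# Supplemental Material

Sections I, II and III prove Theorems 1, 2 and 3. We use two standard facts about $\xi$. First, its density $p$ is smooth, positive and radial, and $|x|^{2+\alpha}p(x)$ has a finite positive limit at infinity [17]. Second, for independent copies $\xi_j$ and complex numbers $b_j$,

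$$\sum_jb_j\xi_j\overset d=\Big(\sum_j|b_j|^\alpha\Big)^{1/\alpha}\xi .$$

We also use the inequalities of Chernoff, Bernstein and Efron–Stein [18]. The density $f$ of $T$ satisfies $tf(t)=(2\pi/\alpha)|x|^2p(x)$ when $t=|x|^\alpha$.

## I. THE EXACT LAW OF AN EIGENPAIR

### A. Counting eigenpairs

Almost surely every right eigenvector has a nonzero first component, so it has a representative $y=(1,y_2,\dots,y_N)$. Fix columns $2,\dots,N$ of $A$. The equation $Ay=\lambda y$ says that the first column equals

$$H(\lambda,y)=\lambda y-\sum_{j\ge2}y_jAe_j .$$

The map $H:\mathbb C^N\to\mathbb C^N$ is holomorphic. Its derivative has columns $y$ and $(\lambda-A)e_j$, $j\ge2$. In the unimodular basis $y,e_2,\dots,e_N$ the matrix $A$ is block triangular. The determinant of the derivative is therefore $\prod_{\lambda'}(\lambda-\lambda')$, where $\lambda'$ runs over the other $N-1$ eigenvalues.

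Apply the area formula to $H$, weighted by the density of the first column, and average over the other columns. The components of $Ay$ are independent copies of $\sigma\xi$, where $\sigma^\alpha=N^{-1}\sum_jw_j|y_j|^\alpha$. Hence the mean density of pairs $(\lambda,y)$ is

$$\sigma^{-2N}\prod_ip(\lambda y_i/\sigma)\;\mathbb E\Big[\prod_{\lambda'}|\lambda-\lambda'|^2\,\Big|\,Ay=\lambda y\Big].$$

Now set $v=\lambda y/\sigma$, which satisfies (2). First change variables from $\lambda$ to $v_1=\lambda/\sigma$ at fixed $y$. Then change from $y_j$ to $v_j=v_1y_j$ at fixed $v_1$. The total Jacobian is $\sigma^{-2N}|\lambda|^{2N-2}$, so the mean density of the vectors $v\in\mathbb C^N$ is

$$\prod_ip(v_i)\;W(v),\qquad W(v)=\mathbb E\Big[\prod_{\lambda'}|1-\lambda'/\lambda|^2\,\Big|\,Av=\lambda v\Big].\tag{S1}$$

We may restrict to vectors with all $v_i\ne0$. Put

$$t_j=|v_j|^\alpha,\qquad L=\sum_jw_jt_j=N|\lambda|^\alpha,\qquad \mu_j=w_jt_j/L .$$

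Before conditioning, the variables $Y_{ij}=A_{ij}v_j/\lambda$ are independent, with characteristic functions $e^{-\mu_j\psi}$. The conditioning imposes $\sum_jY_{ij}=v_i$ on each row separately, so the rows remain independent.

### B. Conditional moments of a row

The entries have infinite variance, but fixing their sum makes the variance finite.

**Lemma 1.** Let $Y_j$ be independent with characteristic functions $e^{-\mu_j\psi}$, where $\mu_j>0$ and $\sum_j\mu_j=1$. Conditionally on $\sum_jY_j=x$, the mean of $Y_j$ is $\mu_jx$, and

$$\mathbb E\big[(Y_j-\mu_jx)\overline{(Y_l-\mu_lx)}\,\big|\,x\big]=\frac{\alpha\,\mathbb P(|\xi|>|x|)}{2\pi\,p(x)}\;\Sigma_{jl},\qquad \Sigma_{jl}=\mu_j\delta_{jl}-\mu_j\mu_l .$$

*Proof.* Let $p_j$ be the density of $Y_j$. The function $y\,p_j(y)$ is bounded and square integrable, and $|y|^2p_j(y)$ is bounded. Their Fourier transforms, with kernel $e^{ik\cdot y}$, are the integrable functions

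$$i\mu_j(\partial_1\psi+i\partial_2\psi)e^{-\mu_j\psi}\qquad\text{and}\qquad(\mu_j\Delta\psi-\mu_j^2|\nabla\psi|^2)e^{-\mu_j\psi}.$$

No point mass arises at $k=0$, because the flux of $\nabla\psi$ through a small circle tends to zero.

The functions $p(x)\mathbb E[Y_j|x]$ and $p(x)\mathbb E[Y_j\bar Y_l|x]$ are convolutions of these functions, or their conjugates, with the remaining densities. They are therefore finite and continuous. The transform of the first is $\mu_j$ times that of $xp(x)$, which gives the mean. The transform of the second is

$$(\mu_j\delta_{jl}\Delta\psi-\mu_j\mu_l|\nabla\psi|^2)e^{-\psi}.$$

Subtract $\mu_j\mu_l$ times the transform $(\Delta\psi-|\nabla\psi|^2)e^{-\psi}$ of $|x|^2p(x)$. This shows that the conditional covariance is $\Sigma_{jl}K(x)/p(x)$, where $\widehat K=(\Delta\psi)e^{-\psi}$.

In two dimensions $k\,\Delta\psi=\alpha\nabla\psi$, so $\nabla K=-\alpha\,x\,p(x)$. Since $\widehat K$ is integrable, $K$ vanishes at infinity. Therefore

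$$K(x)=\alpha\int_{|x|}^\infty r\,p(r)\,dr=\frac\alpha{2\pi}\,\mathbb P(|\xi|>|x|).\qquad\square$$

### C. The second moment of the determinant

The matrix $B_{ij}=Y_{ij}/v_i$ is similar to $A/\lambda$ and satisfies $B\mathbf 1=\mathbf 1$. Let $C=B-\mathbf 1\mu^{\mathsf T}$. Then $C\mathbf 1=0$, and $B$ and $C$ induce the same map on $\mathbb C^N/\mathbb C\mathbf 1$. Consequently

$$\prod_{\lambda'}(1-\lambda'/\lambda)=\det(I-C)=\sum_{S\subseteq\{1,\dots,N\}}(-1)^{|S|}\det C_S,$$

where $C_S$ is the principal submatrix on $S$. By Lemma 1, the rows of $C$ are independent and centered, with

$$\mathbb E[C_{ij}\bar C_{il}]=b_i\Sigma_{jl},\qquad b_i=\frac{F(t_i)}{t_if(t_i)} .$$

We now use the standard orthogonality of principal minors, as in Ref. [19]. If $S\ne S'$, some centered row occurs in only one of $\det C_S$ and $\det C_{S'}$, and it occurs linearly. The two minors are therefore orthogonal. Expanding in permutations gives

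$$\mathbb E|\det C_S|^2=|S|!\,\det\Sigma_S\prod_{i\in S}b_i,\qquad \det\Sigma_S=\Big(\sum_{k\notin S}\mu_k\Big)\prod_{i\in S}\mu_i .$$

Insert this in (S1) and integrate over the phases. The mean density of $(t_1,\dots,t_N)$ is

$$\rho(t)=\sum_S\frac{|S|!}{L^{|S|+1}}\Big(\sum_{k\notin S}w_kt_k\Big)\prod_{i\in S}w_iF(t_i)\prod_{i\notin S}f(t_i).\tag{S2}$$

### D. Resummation

Substituting $|S|!/L^{|S|+1}=\int_0^\infty s^{|S|}e^{-sL}ds$ in (S2) gives

$$\rho(t)=\sum_{k=1}^N\int_0^\infty ds\;\Big[f(t_k)\,w_kt_k\,e^{-sw_kt_k}\Big]\prod_{i\ne k}\Big[\big(f(t_i)+sw_iF(t_i)\big)e^{-sw_it_i}\Big].\tag{S3}$$

The first bracket is the joint density of $(T_k,s_k)$, and $t_k(s_k)=T_k$. The variable $t_i(s)$ has survival function $F(t)e^{-sw_it}$, so its density is the second bracket. This proves (4).

For left eigenvectors, let $X=\operatorname{diag}(\chi)$. Then $A^{\mathsf T}=X(J^{\mathsf T}X)X^{-1}$, and $J^{\mathsf T}X$ has the same law as $A$. Thus $u=Xv'$, where $v'$ is a right eigenvector of a copy of $A$ with the same eigenvalue. This completes the proof of Theorem 1. $\square$

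As a check, the calculation also applies at $\alpha=2$, with $F=f=e^{-t}$ and $w_i=1$. Integrating (S2) over the simplex $\sum_it_i=L$ gives $e^{-L}\sum_{j<N}L^j/j!$. This is the known mean density of $N|\lambda|^2$ in the Ginibre ensemble [2].

## II. FRACTAL DIMENSIONS FROM BULK TO EDGE

We assume the hypotheses of Theorem 2 and put $\bar w=\mathbb Ew$. Theorem 1 applies conditionally on the gains, and the triples $(w_i,T_i,E_i)$ are i.i.d. Dominated convergence gives $\mathbb P(wT>t)\sim\bar w/t$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/N$.

By (3), $t_i(s)$ is nonincreasing in $s$, and

$$t_i(s)/R\le t_i(s')\le R\,t_i(s)\qquad\text{if }1/R\le s'/s\le R.\tag{S4}$$

### A. Moment sums at a fixed time

Define

$$Z_a(q)=(1-\theta)\max\Big(1,\frac q\beta\Big)+\theta\max\Big(1,\frac q{\beta+a}\Big).$$

**Lemma 2.** Fix $q,\epsilon>0$ and let $s=N^{\theta-1}$. There is $c>0$ such that, for large $N$ and with probability at least $1-N^{-c}$,

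$$\Big|\log_N\sum_it_i(s)^{q/\beta}-Z_a(q)\Big|\le\epsilon,\qquad \log_N\sum_iT_i^{q/\beta}\le\max(1,q/\beta)+\epsilon.\tag{S5}$$

With $w_it_i$ in place of $t_i$ and $Z_\infty$ in place of $Z_a$, the first estimate holds with overwhelming probability.

*Proof.* For $R>1$ and $0<\delta<1$,

$$e^{-1}\mathbb P(w\le1/R)\le\mathbb Ee^{-Rw}\le\mathbb P(w\le R^{\delta-1})+e^{-R^\delta}.$$

Hence $\mathbb Ee^{-Rw}=R^{-a/\beta+o(1)}$ as $R\to\infty$. For $a=\infty$ this means decay faster than every power.

For fixed $x\ge0$, the count $G(x)=\#\{i:t_i(s)>N^x\}$ is binomial, with mean

$$NF(N^x)\,\mathbb Ee^{-wN^{x+\theta-1}}=N^{m(x)+o(1)},\qquad m(x)=1-x-\frac a\beta(x+\theta-1)_+ .$$

Here $\infty\cdot0=0$. Let $x_*=1-\theta+\theta\beta/(\beta+a)$. On $[0,x_*]$ the function $m$ is continuous, piecewise linear and nonnegative. It satisfies $m(0)=1$, is positive before $x_*$, and is negative after $x_*$. Evaluating at $0$, $1-\theta$ and $x_*$ gives

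$$\max_{0\le x\le x_*}\big[m(x)+xq/\beta\big]=Z_a(q).$$

For the lower bound, choose $x$ with $m(x)>0$ and $m(x)+xq/\beta>Z_a(q)-\epsilon/2$. By Chernoff's inequality, $G(x)$ exceeds half its mean with overwhelming probability. The sum is at least $G(x)N^{xq/\beta}$.

For the upper bound, use the grid $x_j=j\delta$, and let $x'$ be its first point beyond $x_*$. Chernoff's inequality gives $G(x_j)\le N^{m(x_j)+\delta}$ for all $x_j\le x_*$, with overwhelming probability. Also $\mathbb P(G(x')>0)\le N^{m(x')+o(1)}$. Outside these exceptional events,

$$\sum_it_i(s)^{q/\beta}\le N+\sum_{x_j\le x_*}N^{m(x_j)+\delta+(x_j+\delta)q/\beta}.$$

Taking $\delta$ small proves the first estimate. The same argument with $m(x)=1-x$ proves the second.

For $w_it_i(s)$, the mean count is $N\,\mathbb P(wT>N^x)\exp(-N^{x+\theta-1})$. This has the exponent $m$ of the case $a=\infty$. In that case $m(x')=-\infty$, so the estimate holds with overwhelming probability. $\square$

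### B. Clock time and eigenvalue modulus

Let $\ell(s)=N^{-1}\sum_iw_it_i(s)$. By (2), $\ell(s_k)$ plays the role of $|\lambda|^\alpha$ in Theorem 1. As $s\to0$,

$$\mathbb E\ell(s)=\frac{\Pi(s)}s=\int_0^\infty\mathbb P(wT>t)\,e^{-st}dt\sim\bar w\log(1/s).$$

The quantity $Ns\,\ell(s)$ is the sum of the i.i.d. variables $V_i=\min(sw_iT_i,E_i)$. They satisfy $\mathbb P(V_i>y)\le Cse^{-y}/y$, and hence $\mathbb EV_i^j\le Cs\,j!$ for $j\ge2$. Also, $\#\{k:s_k\le s\}$ is binomial with mean $N\Pi(s)$. For fixed $0<\eta<1$, Bernstein's inequality therefore gives, with overwhelming probability,

$$\ell(N^{\eta-1})=(1-\eta+o(1))\,\bar w\log N,\qquad\#\{k:s_k\le N^{\eta-1}\}=N^{\eta+o(1)}.\tag{S6}$$

Define

$$n(r)=\#\{\lambda:|\lambda|>r\},\qquad r_\eta=\big[(1-\eta)\,\bar w\log N\big]^{1/\alpha}.$$

Apply (S6) at $\eta\pm\delta$ for small $\delta>0$. Since $\ell$ is nonincreasing, the number of $k$ with $\ell(s_k)>r_\eta^\alpha$ lies between $N^{\eta-2\delta}$ and $N^{\eta+2\delta}$ with overwhelming probability. By Markov's inequality, the conditional probability of failure given $\chi$ is below $1/N$ with probability tending to one. Theorem 1 now gives

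$$\mathbb E[n(r_\eta)\mid\chi]=N^{\eta+o(1)}\quad\text{in probability.}\tag{S7}$$

### C. Concentration of the eigenvalue count

Theorem 1 gives only mean counts. To identify eigenvalues by their rank, we need a variance bound.

**Lemma 3.** Fix the gains and $r>0$, and let $U(r)=\sum_\lambda\log_+(|\lambda|/r)$. Then

$$\operatorname{Var}U(r)\le C\,\mathbb En(r),$$

where $C$ depends only on $\alpha$.

*Proof.* Let $M=I-A/z$, and write $\langle\cdot\rangle_z$ for the average over $|z|=r$. Almost surely no eigenvalue lies on this circle. The formulas of Jensen and Cauchy give

$$U(r)=\big\langle\log|\det M|\big\rangle_z,\qquad n(r)=\sum_i\big\langle1-(M^{-1})_{ii}\big\rangle_z .$$

Let $M^{(i)}$ be $M$ with row and column $i$ removed. By the Schur complement formula,

$$\det M=(1-Q_i)\det M^{(i)},\qquad(M^{-1})_{ii}=\frac1{1-Q_i},$$

where $Q_i=Q_i(z)$ is a linear form in row $i$ of $A$. Its coefficients depend only on $z$ and the other rows. Given those rows, $Q_i$ thus has the law of $\sigma\xi$ for some $\sigma>0$.

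The density of $\sigma\xi$ at $y$ is at most $C|y|^{-2}$, uniformly in $\sigma$. Hence $\mathbb E|1-Q_i|^{-1}\le C$, which justifies exchanging the averages below. Rotation invariance gives $\mathbb E(1-Q_i)^{-1}=\mathbb P(|Q_i|<1)$, and so

$$\mathbb En(r)=\sum_i\big\langle\mathbb P(|Q_i|>1)\big\rangle_z.\tag{S8}$$

We next show that

$$\operatorname{Var}\log|1-\sigma\xi|\le C\min(1,\sigma^\alpha)\le C'\,\mathbb P(|\sigma\xi|>1).$$

For $\sigma\le1$, the density of $\sigma\xi$ is at most $C\sigma^\alpha|y|^{-2-\alpha}$. The integral $\int\log^2|1-y|\,|y|^{-2-\alpha}d^2y$ is finite because $0<\alpha<2$. For $\sigma>1$, the variance equals that of $\log|\sigma^{-1}-\xi|$. This is uniformly bounded, since $p$ is bounded and has a power tail. The second inequality follows from $F(t)\sim1/t$.

By Cauchy–Schwarz, the conditional variance of $U(r)$ given all rows except row $i$ is at most the $z$-average of the conditional variance of $\log|1-Q_i|$. The Efron–Stein inequality bounds $\operatorname{Var}U(r)$ by the sum over $i$ of the expected conditional variances. Equation (S8) completes the proof. $\square$

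We deduce that, for $0<\eta<1$,

$$n(r_\eta)=N^{\eta+o(1)}\quad\text{in probability.}\tag{S9}$$

The upper bound follows from (S7) and Markov's inequality. For the lower bound, take $0<\delta<\eta/2$ and note that

$$U(r_\eta)\ge n(r_{\eta-\delta})\log(r_{\eta-\delta}/r_\eta),$$

where the logarithm is a positive constant. Given the gains, $U(r_\eta)$ thus has mean at least $N^{\eta-\delta-o(1)}$. By Lemma 3, its variance is at most $N^{\eta+o(1)}$. Chebyshev's inequality gives $U(r_\eta)\ge N^{\eta-\delta-o(1)}$ in probability.

With probability tending to one, $\|A\|$ is at most a fixed power of $N$, and then $U(r_\eta)\le Cn(r_\eta)\log N$. Letting $\delta\to0$ proves (S9).

### D. Proof of Theorem 2

It suffices to show that, in probability,

$$\log_N\sum_i|v_i|^{2q}\to Z_a(q),\qquad\log_N\sum_i|u_i|^{2q}\to Z_\infty(q)\tag{S10}$$

for each $q>0$. Indeed, $[Z_a(q)-qZ_a(1)]/(1-q)$ is the right side of (6), and setting $a=\infty$ gives (7). Fix $q$ and $\epsilon$, take $c$ from Lemma 2, and then choose $\delta<c/3$ small.

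*Case $0<\theta<1$.* By (S9), with probability tending to one,

$$r_{\theta+\delta}<|\lambda|\le r_{\theta-\delta}.\tag{S11}$$

This holds both for the uniformly chosen eigenvalue and for the eigenvalue of rank $\lceil N^\theta\rceil$. It proves the assertion about $|\lambda|$.

Consider the indices $k$ for which $\ell(s_k)^{1/\alpha}$ lies in the window (S11). By (S6), with overwhelming probability there are at most $N^{\theta+3\delta}$ of them, and each satisfies

$$N^{-2\delta}\le s_k/N^{\theta-1}\le N^{2\delta}.$$

Call an eigenpair in the window *bad* if $\log_N\sum_i|v_i|^{2q}$ differs from $Z_a(q)$ by more than $\epsilon+2\delta q/\beta$. By Theorem 1, (S4) and Lemma 2, the expected number of bad pairs is at most

$$N^{\theta+3\delta-c}+o(1)=o(N^\theta).$$

The chosen pair is therefore bad with probability $o(1)$, which proves the first limit in (S10).

For left eigenvectors, Lemma 2 holds with overwhelming probability, so the corresponding expected number is $o(1)$. With probability tending to one, the window then contains no bad left eigenvector. This proves the second limit, including for the eigenvalue of rank $\lceil N^\theta\rceil$.

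*Case $\theta=0$.* By (S9), the largest eigenvalue satisfies $|\lambda|>r_\delta$ with probability tending to one. With overwhelming probability, at most $N^{3\delta}$ indices have $\ell(s_k)>r_\delta^\alpha$, and all of them have $s_k\le N^{2\delta-1}$. For these indices,

$$N^{-2\delta}\,t_i(1/N)\le t_i(s_k)\le T_i .$$

Here $Z_a(q)=\max(1,q/\beta)$ for every $a$. The two estimates in (S5) thus bound the expected number of bad pairs with $|\lambda|>r_\delta$ by $N^{3\delta-c}+o(1)=o(1)$. The left eigenvectors are treated in the same way, using the boundedness of $w_i$ for the upper bound.

*Case $\theta=1$.* The index $k$ in Theorem 1 is uniform, so $s_k$ has a fixed law on $(0,\infty)$. Equation (S10) follows from (S4) and Lemma 2 with $s=1$. $\square$

## III. ARBITRARY GAINS

By Theorem 1, we may replace $|v_i|^\alpha$ by $t_i(s_k)$ and $|u_i|^\alpha$ by $w_it_i(s_k)$, where $k$ is uniform and independent of the clocks.

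### A. The universal constraint

The rank of $s_k$ among the ringing times is uniform, whatever the gains. Fix a small $\delta>0$. With probability at least $1-2\delta-o(1)$, at least $\delta N$ clocks ring before $s_k$ and at least $\delta N$ ring after it. By (3),

$$t_i(s_k)=T_i\quad\text{if }s_i\ge s_k,\qquad s_kw_it_i(s_k)=E_i\quad\text{if }s_i\le s_k .$$

Choose $b>0$ so that $\mathbb P(T<b)$ and $\mathbb P(E_1<b)$ are both less than $\delta/4$. With probability tending to one, fewer than $\delta N/2$ of the $T_i$, and fewer than $\delta N/2$ of the $E_i$, lie below $b$. On these events each of the two sequences $t_i(s_k)$ and $s_kw_it_i(s_k)$ has at least $\delta N/2$ terms of size at least $b$.

The second sequence is bounded by $\max_iE_i$, which is at most $2\log N$ with probability tending to one. The sum of any fixed positive power of its terms is therefore $N^{1+o(1)}$. Since $D_q$ is invariant under rescaling, $D_q(u)\to1$.

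The first sequence is bounded termwise by $T_i$. The second estimate in (S5) does not involve the gains, so it applies here. Hence, for every $q>0$,

$$1-o(1)\le\log_N\sum_i|v_i|^{2q}\le\max(1,q/\beta)+o(1)\quad\text{in probability.}\tag{S12}$$

Set $\kappa_N=\log_N\sum_i|v_i|^2$. Equation (S12) gives (8) when $q\le\beta$, and the bounds on $\kappa_N$ when $q=1$. This proves Theorem 3(a).

### B. Construction of a prescribed spectrum

Let $\tau$ be as in Theorem 3(b), and put $Z(q)=\kappa q-\tau(q)$. This function is convex and equals $1$ on $(0,\beta]$, so it is nondecreasing. Also, $Z(q)/q$ is nonincreasing.

Enumerate the rationals $q_1,q_2,\dots$ larger than $\beta$. At each $q_j$ choose a supporting line $c_j+x_jq/\beta$ of $Z$. Then

$$x_j\ge0,\qquad c_j\ge0,\qquad 0<c_j+x_j\le1,$$

and

$$Z(q)=\sup_j\,(c_j+x_jq/\beta)\qquad(q>\beta).$$

Here $x_j\ge0$ because $Z$ is nondecreasing, and $c_j\ge0$ because $Z(q)/q$ is nonincreasing. The bounds on $c_j+x_j$ follow from $Z(q_j)\ge1$ and $Z(\beta)=1$.

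For large $N$ and each $j\le\log N$, assign

$$w_i=N^{-x_j}\quad\text{to a group of}\quad\big\lfloor N^{c_j+x_j}/\log^2N\big\rfloor\quad\text{columns}.$$

The groups are taken disjoint, and together they use at most $N/\log N$ columns. Give the remaining columns $w_i=1$, and set $\chi_i=w_i^{1/\alpha}$.

With probability tending to one, $w_k=1$. Thus $s_k$ is tight in $(0,\infty)$, and by (S4) it suffices to study the amplitudes $t_i(1)$.

Fix $q>\beta$ and let $\nu=q/\beta>1$. Since $F(t)\le C/t$,

$$\mathbb E\,t_i(1)^\nu=\int_0^\infty\nu t^{\nu-1}F(t)e^{-w_it}dt\le C_\nu w_i^{1-\nu}.$$

Summing over the columns gives

$$\mathbb E\sum_it_i(1)^\nu\le C_\nu\Big(N+\sum_{j\le\log N}N^{c_j+x_j\nu}\Big)\le C_\nu(1+\log N)\,N^{Z(q)} .$$

By Markov's inequality, the sum is at most $N^{Z(q)+o(1)}$ in probability.

For the lower bound, fix $j$ with $x_j>0$, and let $0<\epsilon<x_j$. The number of sites in group $j$ with $t_i(1)>N^{x_j-\epsilon}$ is binomial with mean $N^{c_j+\epsilon-o(1)}$. With probability tending to one, therefore,

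$$\sum_it_i(1)^\nu\ge N^{c_j+(x_j-\epsilon)\nu}.$$

A line with $x_j=0$ has value $c_j\le1$ and is covered by the lower bound in (S12). Letting $\epsilon\to0$ and taking the supremum over $j$ shows that

$$\log_N\sum_i|v_i|^{2q}\to Z(q)$$

in probability for $q>\beta$. For $q\le\beta$ the same limit follows from (S12). Since $Z(1)=\kappa$, we conclude that

$$(q-1)D_q(v)\to qZ(1)-Z(q)=\tau(q).$$

This proves Theorem 3(b). $\square$
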